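# Class Cover Classifiers on Overlapping Classes: An Odds Law for Proximity Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers based on proportional-edge proximity catch digraphs (PE-PCDs) have been analyzed for strictly separable classes. We ask what they converge to when the classes overlap. For classes with a common convex support, we show that the label distribution at a point converges to a universal function of the posterior probabilities. Our main result identifies this function as the dimension grows: each label is returned with probability proportional to its posterior *odds*, whatever the expansion parameter. For two classes the risk tends to $E[\eta(1-\eta)/(\eta^2+(1-\eta)^2)]$. This is at most $1.208$ times the Bayes risk and at most the limiting risk of the 3-nearest neighbor rule, although the classifier fits every training label. We also find the exact first-order recall of a rare class, which is below that of the nearest neighbor rule in every dimension $d\ge2$. Finally, the support condition cannot be dropped. In $\mathbb R^{10}$ there are nested classes with Bayes risk below $0.3\%$ on which the limiting error exceeds $99\%$.

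*Keywords:* Asymptotic risk, Chen–Stein method, Class cover problem, Class imbalance, Delaunay tessellation, Domination

## 1 Introduction

A class cover classifier surrounds each class with convex regions that exclude the other classes. A new point receives the label of the region that needs the least dilation to reach it. Priebe et al. (2003) built such classifiers from balls. Manukyan and Ceyhan (2017, 2020) replaced the balls by the proportional-edge (PE) regions of Ceyhan and Priebe (2005), which are simplices inside the Delaunay cells of the other classes. The consistency theorems in these works assume that the class supports are a positive distance apart.

The simulations of Manukyan and Ceyhan (2017), however, concern overlapping classes. They suggest that PE-PCD classifiers resist class imbalance, and that they overfit as the dimension grows. To our knowledge, the limiting risk on overlapping classes has not been determined. In this article we give a counterpart of the theorem of Cover and Hart (1967) for these classifiers and examine both suggestions in the large-sample limit.

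The nearest neighbor (1-NN) rule returns label $j$ with limiting probability $p_j$, the posterior probability of class $j$. In a cover, class $j$ supplies regions at a rate proportional to $p_j$. Each region is bounded by the other classes, so its mean volume is proportional to $1/(1-p_j)$. This suggests the weight $p_j/(1-p_j)$. The difficulty is that the regions are dependent, since every point serves as a potential prototype for its own class and as a Delaunay vertex for the others. We prove that this dependence disappears in high dimensions, so that
$$P(\text{label } j)\longrightarrow \frac{p_j/(1-p_j)}{\sum_k p_k/(1-p_k)} .$$

The closest earlier analysis is that of Belkin, Hsu and Mitra (2018). They interpolate labels linearly on the Delaunay tessellation of the *pooled* sample and obtain nearly Bayes risk in high dimensions. That is a different rule with a different limit. For two classes our limit coincides with the one known for the 1-NN rule after holdout editing (Devijver and Kittler, 1982), where it comes from deleting misclassified training points. We use known formulas for Poisson–Delaunay cells (Miles, 1971; Schneider and Weil, 2008; Gusakova and Thäle, 2019) and the Chen–Stein method in the form of Arratia, Goldstein and Gordon (1989). Otto (2020) applies Poisson approximation to extreme Delaunay cells in a fixed dimension.

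Section 2 defines the classifiers and a Poisson model for them. Section 3 treats a fixed dimension, including class imbalance and nested supports. Section 4 proves the odds law, and Section 5 contains a discussion. The volume estimates are proved in the Appendix.

## 2 PCD Covers and the Auxiliary Tools

Throughout, $d\ge2$, the expansion parameter satisfies $r>1$, and the number $J\ge2$ of classes is fixed. Let $\kappa_d$ be the Lebesgue volume of the unit ball. We write $|A|$ for the Lebesgue volume of $A$ divided by $\kappa_d$, so that $|B(x,t)|=t^d$. Densities, intensities and integrals refer to this measure.

The training set consists of $n$ independent copies of $(X,Y)$. Here $X$ has density $f$, and $\eta_j(z)=P(Y=j\mid X=z)$ for $j=0,\dots,J-1$. The target class is $\mathcal X_j$, and $\mathcal X_{-j}$ is the union of the other classes. We write $L(g_n)=P(g_n(X)\ne Y)$ for the risk of a classifier $g_n$, and $L^*$ for the Bayes risk.

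### 2.1 PE-PCD Covers and Classifiers

We recall the construction of Manukyan and Ceyhan (2017). Let $x\in\mathcal X_j$ lie in the Delaunay cell $S=S(x)$ of $\mathcal X_{-j}$. Let $y_0,\dots,y_d$ be the vertices of $S$, and let $w_0,\dots,w_d$ be the barycentric coordinates. The point $x$ belongs to the *vertex region* of $y_{i^*}$, where $i^*=\operatorname{argmax}_i w_i(x)$. Its PE region is
$$N(x)=y_{i^*}+s\,(S-y_{i^*}),\qquad s=\min\{1,\ r(1-w_{i^*}(x))\}.$$
We call $s$ the *ratio* of the region.

The *local extremum point* of the $i$th vertex region is the target point in it with the smallest $w_i$. The *prototypes* of $S$ form a smallest set of local extremum points whose regions cover all target points of $S$, that is, a minimum dominating set. Ties are broken by any rule that uses only the cell and its target points and commutes with translations and dilations. The regions of the prototypes are the *inner regions*.

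Target points outside the convex hull of $\mathcal X_{-j}$ are covered by *outer regions* of one of two types.

- The *composite cover* uses balls centered at some of these points and free of non-target points.
- The *standard cover* uses the cones from $C_M$, the mean of the hull vertices, through the facets $F$ of the hull. For $y\in F$, say that $C_M+h(y-C_M)$ has *height* $h$. If the greatest height of a target point in the cone is $h>1$, the region is the part of the cone with heights in $[1,\,1+r(h-1)]$.

For a region $N$ with centroid $c$, put $N^\lambda=c+\lambda(N-c)$ and $\rho(z,N)=\min\{\lambda\ge0:z\in N^\lambda\}$. The cited report does not specify a center for the standard outer regions. Our choice of the centroid matters only in Section 3.4. For a PE region,
$$N^\lambda=\Big\{z:\ w_i(z)\ge(1-s)I(i=i^*)-\frac{(\lambda-1)s}{d+1}\ \text{ for all } i\Big\}.\tag{1}$$

Let $T_j^{(n)}(z)$ be the minimum of $\rho(z,N)$ over the regions of class $j$. The *cover classifier* is $g_n(z)=\operatorname{argmin}_jT_j^{(n)}(z)$, with ties going to the smallest label. A *hybrid classifier* applies this rule to the inner regions when one of them contains $z$, and uses some other classifier otherwise.

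### 2.2 The Poisson Model

Let $p$ be a probability vector with $q_j:=1-p_j>0$ for all $j$. Let $\Pi=(\Pi_j)$ consist of independent Poisson processes on $\mathbb R^d$ with intensities $p_j$. Construct the inner regions from $\Pi$, define $T_j(z)$ as above, and put $T_j=T_j(0)$. Let $\varphi_j(p)$ be the probability that the origin receives label $j$. It depends only on $p$, $d$ and $r$, and it is unchanged if all intensities are multiplied by a constant.

Let $u=(u_0,\dots,u_d)$ be independent uniform unit vectors. Let $\Delta$ be the Lebesgue volume of their convex hull, and put $m_k=E\Delta^k$. For a Poisson process of intensity $\gamma$, the Delaunay cell containing a fixed point $x$ has the following law (Schneider and Weil, 2008, Theorem 10.4.4; Gusakova and Thäle, 2019, Theorem 2.3).

- Relative to the circumcenter, its vertices are $Ru_0,\dots,Ru_d$.
- The variable $\gamma R^d$ is Gamma$(d+1)$, and $u$ is independent of $R$ with its law reweighted by $\Delta^2/m_2$.
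- Given the cell up to translation, $x$ is uniform in it.

Let $V$ be the volume of this cell when $\gamma=1$, and define
$$v_d=EV=\frac{(d+1)m_3}{\kappa_dm_2},\qquad a=a_{d,r}=v_d\,E s^d .$$
Then $E|N(x)|=a/\gamma$. Below, $d^{O(1)}$ denotes a quantity between $d^{-C}$ and $d^{C}$, uniformly in $r$.

**Proposition 2.2.1.** *We have $v_2=35/(4\pi^2)$ and $v_3=36/143$. For all $d\ge2$,*
$$a\le v_d<1,\qquad v_d\le \frac{\sqrt e\,(d+1)^{3/2}}{d!\,\kappa_d}.$$
*For fixed $k$ and $d\to\infty$,*
$$m_k=d^{O(1)}(d!\,d^d)^{-k/2},\qquad Es^d=d^{O(1)},\qquad a,\ v_d=d^{O(1)}(2\pi d)^{-d/2}.$$

The proof is in the Appendix.

**Proposition 2.2.2.** *The expected number of $x\in\Pi_j$ with $0\in N(x)^\lambda$ is $\lambda^dap_j/q_j$. In particular,*
$$P(T_j\le\lambda)\le\lambda^dap_j/q_j.\tag{2}$$
*Suppose we count only those $x$ for which $(S(x),x,0)$ has a given translation-invariant property. Then the expectation is multiplied by the probability that $(S,x,z)$ has this property under the following law $P^*$:*

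- *$q_jR^d$ is Gamma$(d+2)$;*
- *the law of $u$ is reweighted by $\Delta^3/m_3$;*
- *the uniform law of $w=w(x)$ is reweighted by $s^d/Es^d$;*
- *$R$, $u$ and $w$ are independent, and given these, $z$ is uniform in $N(x)^\lambda$.*

**Proof:** By the Mecke formula, the expectation is $p_j$ times an integral over $x$. By stationarity we may instead fix $x$ and integrate over $z\in N(x)^\lambda$. This reweights the law of $(S(x),x)$ by $|N(x)^\lambda|=\lambda^ds^dR^d\Delta/\kappa_d$, whose mean is $\lambda^da/q_j$. ∎

## 3 Asymptotic Risk in a Fixed Dimension

### 3.1 Localization

The dissimilarity $\rho$ is scale invariant, so a large distant region can compete with small nearby ones. The following condition prevents this.

**(A$_j$)** The density $f$ vanishes outside a convex body $K$, and $f(1-\eta_j)$ is bounded below on $K$ by a positive constant.

We say that **(A)** holds if (A$_j$) holds for every $j$. For two classes, this means that both class densities are supported on $K$ and bounded away from zero there.

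**Proposition 3.1.1.** *Let $z$ be a Lebesgue point of every $f\eta_k$, with $f(z)>0$ and $\max_k\eta_k(z)<1$. Put $p=\eta(z)$. The sample can be coupled with $\Pi$ so that*
$$P\big(\min\{T_j^{(n)}(z),t\}=\min\{T_j,t\}\big)\to1$$
*in each of the following cases, whether or not the outer regions are used:*

1. *$t=1$;*
2. *$t\ge1$ is fixed, (A$_j$) holds, and $z$ is interior to $K$.*

**Proof:** Rescale the labeled sample about $z$ by the factor $(nf(z))^{1/d}$. Since $z$ is a Lebesgue point, its restriction to any fixed ball converges to that of $\Pi$ in total variation. We couple the two so that they agree on each fixed ball with probability tending to one. A cell whose circumball lies in such a ball then has the same prototypes in both.

It therefore suffices to show the following, with probability arbitrarily close to one for large $A$ and then large $n$. Every class $j$ region with $\rho(z,N)\le t$ is an inner region whose cell has its circumball in $B(z,An^{-1/d})$. We need the analogous statement for $\Pi$ as well, and the same arguments give it. Call a ball *empty* if its interior contains no non-target point.

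*Case 1.* An empty ball of radius at least $An^{-1/d}$ containing $z$ contains an empty ball of radius exactly $An^{-1/d}$ containing $z$. By the coupling, such a ball is unlikely to exist when $A$ is large. This bounds the circumradius of the cell containing $z$, and the radius of any outer ball containing $z$. Also by the coupling, the non-target hull contains $B(z,2An^{-1/d})$ with probability tending to one. Hence no outer region contains $z$.

*Case 2.* Let $\delta$ be the distance from $z$ to $\partial K$. Suppose $z\in N^t$, where $N$ has centroid $c$ and lies in a cell of circumradius $R$. The point $z'=z/t+(1-1/t)c$ lies in $N$. We have $|z-z'|\le2(t-1)R$, and $B(z',\delta/t)\subset K$ by convexity. The circumball contains a ball of radius $\frac12\min\{R,\delta/t\}$ that contains $z'$. This ball is empty and lies in $K$.

For $R\ge\delta/t$, the probability that such a ball exists tends to zero. Otherwise the ball lies within distance $2tR$ of $z$. If $m\le Rn^{1/d}\le2m$, it contains one of a bounded number of fixed balls in $K$ of radius $mn^{-1/d}/4$. The probability that one of these is empty is at most $Ce^{-c'm^d}$, with constants independent of $m$ and $n$. Summing over $m=A,2A,4A,\dots$ settles the inner regions.

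Finally, $\delta_n=\max_{x\in K}\operatorname{dist}(x,\mathcal X_{-j})$ tends to zero in probability, and the non-target hull contains $B(z,\delta-\delta_n)$. An outer ball has radius at most $\delta_n$ and its center is outside the hull. A standard outer region lies within $r\delta_n$ of a supporting hyperplane of the hull. In both cases $N^t$ misses $z$ once $\delta_n$ is small. ∎

### 3.2 The Limiting Risk and Inconsistency

**Theorem 3.2.1.** *Under (A), the standard and composite cover classifiers satisfy $P(g_n(z)=j)\to\varphi_j(\eta(z))$ for almost every $z\in K$. Consequently,*
$$L(g_n)\to1-E\sum_j\eta_j(X)\,\varphi_j(\eta(X)).$$

**Proof:** If $\min_jT_j<t$, the label is determined by the values $\min\{T_j,t\}$. Since $\min_jT_j<\infty$ almost surely, we apply case 2 of Proposition 3.1.1 and let $t\to\infty$. The formula for the risk follows by dominated convergence. ∎

The next result needs no condition on the supports.

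**Theorem 3.2.2.** *Let $f$ be any density. Suppose that $0<\eta_j(X)<\max_k\eta_k(X)$ with positive probability for some $j$. Then $\liminf L(g_n)>L^*$ for both cover classifiers and for every hybrid classifier.*

**Proof:** Consider the Poisson model with $p_j>0$. A class $j$ prototype $x$ is interior to its own region, because $r>1$. For $k\ne j$ it is a vertex of the tessellation of $\Pi_{-k}$. Hence $T_j(x)<1\le T_k(x)$.

Only finitely many regions meet a bounded set, so the functions $\min\{T_k(\cdot),1\}$ are continuous. Thus, almost surely, $T_j(z)<\min\{1,\min_{k\ne j}T_k(z)\}$ on a nonempty open set. By stationarity, this inequality holds at the origin with positive probability.

Case 1 of Proposition 3.1.1 now gives $\liminf P(g_n(z)=j)>0$ at almost every $z$ where the hypothesis holds. Label $j$ is strictly suboptimal there, and Fatou's lemma completes the proof. ∎

### 3.3 Class Imbalance

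**Theorem 3.3.1.** *Let $J=2$, and fix $d$ and $r$. Then*
$$\lim_{p\downarrow0}\frac{\varphi_1(1-p,p)}{p}=a_{d,r}<1.$$

**Proof:** Fix $0<\epsilon<1/6$. Partition the standard simplex into finitely many pieces of positive volume. Choose each piece inside one vertex region, with $\ell_\infty$-diameter at most $\epsilon$. Call a cell of $\Pi_1$ *full* if each of its corresponding pieces contains a point of $\Pi_0$.

In a full cell, the $i$th vertex region contains a point with $w_i\le1/(d+1)+\epsilon\le1/2$. Hence all prototype regions have ratio at least $1/2$. Every point of the cell is within $\epsilon$ of a covered point in barycentric coordinates. By (1), $T_0\le\lambda_\epsilon:=1+2(d+1)\epsilon$ throughout the cell.

*Upper bound.* The cell of $\Pi_1$ containing the origin has volume distributed as $V/p$. For $p\le1/2$, it fails to be full with probability at most
$$C\,Ee^{-cV/p}\le C'p^2EV^{-2}.$$
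Here $EV^{-2}<\infty$, because $d+1>2$ and the law of $u$ carries the weight $\Delta^2$. By (2),
$$P(T_1\le T_0)\le\lambda_\epsilon^d\,ap/(1-p)+O_\epsilon(p^2).$$

*Lower bound.* Rescale so that the intensities are $1$ and $\gamma=p/(1-p)$. For $x\in\Pi_1$, consider the event that $x$ is the only target point in its cell, $0\in N(x)^{1-\epsilon}$, and $T_0>1-\epsilon$. These events are disjoint, and each implies $T_1<T_0$. By the Mecke formula and stationarity,
$$P(T_1<T_0)\ge\gamma\,E\Big[I(0\text{ is alone in its cell})\,\big|\{z\in N(0)^{1-\epsilon}:T_0(z)>1-\epsilon\}\big|\Big],$$
where the origin has been added to $\Pi_1$.

Realize $\Pi_1$ as a fixed unit-intensity process dilated by $\gamma^{-1/d}$, and let $\gamma\to0$. With probability tending to one, the origin is alone in its cell. Moreover, the finitely many cells of $\Pi_1\cup\{0\}$ with vertex $0$ are full and cover $N(0)$. A prototype region $N'$ in one of these cells has ratio at least $1/2$ and does not have $0$ in its interior. So the distance from $0$ to $(N')^{1-\epsilon}$ is of order at least $\epsilon\gamma^{-1/d}$, and this set misses $N(0)$.

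The quantity in brackets therefore equals $(1-\epsilon)^d|N(0)|$ with probability tending to one. By Fatou's lemma, $\liminf P(T_1<T_0)/p\ge(1-\epsilon)^da$. Now let $\epsilon\to0$. ∎

To interpret this, fix two class conditional densities that are bounded above and below on $K$. Let the prior probability of class 1 tend to zero, so that $\eta_1\to0$ uniformly. The limiting minority recall is $E[\varphi_1(\eta(X))\mid Y=1]$ for the cover classifier and $E[\eta_1(X)\mid Y=1]$ for the 1-NN rule. Their ratio tends to $a_{d,r}$. Whatever $r$ is, this is below $0.887$ in the plane and below $0.252$ in $\mathbb R^3$.

### 3.4 Nested Supports

In this subsection the balls of the composite cover extend to the nearest non-target point. This is the choice $\theta=1$ of Manukyan and Ceyhan (2017).

**Theorem 3.4.1.** *For every $d\ge2$ and $r>1$ there is a two-class distribution, with piecewise constant class densities and compact support, on which both cover classifiers satisfy*
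$$L^*\le\sqrt{a},\qquad\liminf L(g_n)\ge1-2\sqrt{a}.$$

For $d=10$, Proposition 2.2.1 gives $\sqrt a<0.003$.

**Proof:** Put $p=\sqrt a$ and $K_0=B(0,1)$. With probability $1-\delta$, let $X$ be uniform on $K_0$, where $\eta_1=p$. With probability $\delta$, let $X$ be uniform on $B(0,D)\setminus K_0$, where $\eta_1=1$. Then $L^*\le p$.

Let $Z$ be uniform on $K_0$. Condition (A$_0$) holds, so Proposition 3.1.1 and (2) give
$$\limsup P\big(T_0^{(n)}(Z)\le\lambda\big)\le\lambda^dp(1-p).$$
We claim that $T_1^{(n)}(Z)\le\lambda_D$ with probability tending to one, where $\lambda_D=1+O(1/D)$. Call $\{D-1\le|x|\le D\}$ the *shell*.

*Composite cover.* Some ball covers a class 1 point of the shell. If its center is $x$, its radius is between $|x|-1$ and $|x|+1$. Hence $|x|\ge(D-2)/2$, and the dissimilarity of $Z$ to this ball is at most $(|x|+1)/(|x|-1)$.

*Standard cover.* Condition on the labels and on $\mathcal X_0$. A cone containing a fraction $\omega$ of all directions meets $K_0$ in volume at most $2^d\omega$. It meets the shell in volume at least $\omega$. So, apart from the negligible event that class 1 has too few points, the cone containing $Z$ has no shell point with probability at most
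$$\sum_{\text{cones}}2^d\omega e^{-cn\omega}\le C\,\frac{\#\{\text{facets}\}}{n}.$$
The expected number of facets is $O(n^{(d-1)/(d+1)})$ (Raynaud, 1970), so this probability tends to zero.

With high probability, then, $Z$ lies in the hull of $\mathcal X_0$ and its cone carries a region $N$ with heights $[1,H]$, where $H\ge(D-2)/2$. The centroid $c$ of $N$ has height at least $H/2$. For $\lambda=(1-2/H)^{-1}$, the point $c+(Z-c)/\lambda$ lies in the cone and has height in $[1,H]$. Thus $\rho(Z,N)\le\lambda$, which proves the claim.

It follows that
$$\liminf L(g_n)\ge(1-\delta)(1-p)\big(1-\lambda_D^dp(1-p)\big).$$
This exceeds $1-2p$ when $\delta$ is small and $D$ is large. ∎

## 4 The Odds Law in High Dimensions

In Sections 4.1 and 4.2, $d\to\infty$ while $r$ and $p$ may vary with $d$, with all $q_j$ bounded away from zero. Fix numbers $t_j\ge0$, and put $\lambda_j=(t_j/a)^{1/d}$. Classes with $t_j=0$ are ignored. For the others, Proposition 2.2.1 gives
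$$\lambda_j=(1+o(1))\sqrt{2\pi d}.$$

The argument rests on two lengths. A cell is determined by the points within distance about $1$ of its target point, so dependence has range about $2$. The cells that compete for the origin lie at distance about $\sqrt{2\pi}>2$ from it.

### 4.1 Geometry of the Competing Regions

Put $\ell=1.01$. A simplex $S$ containing $x$ is *admissible* for the labeled point $(x,j)$ if the following hold, where $N$ is the PE region of $x$ in $S$.

- **G1** The circumball of $S$ lies in $B(x,\ell)$, and $\max_iw_i(x)\le d^{-3/4}$.
- **G2** We have $0\in N^{\lambda_j}$ and $|N^{\lambda_j}|\le\ell^d$.
- **G3** Every vertex $y$ satisfies $|x-y|\ge1/2$, and the line through $x$ and $y$ is at distance at least $2.4$ from the origin.

A point $x\in\Pi_j$ is *good* if its cell is admissible. By G1, this is determined by the points of $\Pi$ in $B(x,\ell)$.

**Proposition 4.1.1.** *The expected number of points $x\in\Pi_j$ with $0\in N(x)^{\lambda_j}$ that are not good, or that share their cell with another point of $\Pi_j$, tends to zero.*

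**Proof:** By Proposition 2.2.2, it suffices to show that each defect has vanishing $P^*$-probability, with $z$ in the role of the origin. Write $\lambda=\lambda_j$. Proposition 2.2.1 gives
$$E^*|S|=\frac{(d+2)m_4}{q_j\kappa_dm_3}=d^{O(1)}v_d.\tag{3}$$
The cell contains a second target point with probability at most $p_jE^*|S|\to0$. Also $E^*|N^\lambda|\le t_jE^*|S|/a=d^{O(1)}$, so G2 follows from Markov's inequality.

For G1 and G3, place the circumcenter at $0$ and let $\mathbf 1=(1,\dots,1)$. Then $y_i=Ru_i$, $x=R\sum w_iu_i$ and $z=R\sum b_iu_i$, where
$$b=(1-s)e_{i^*}+\frac{s}{d+1}\mathbf 1+\lambda s\Big(w'-\frac{\mathbf 1}{d+1}\Big),$$
and $w'$ is an independent uniform point of the standard simplex.

Let $P^0$ be the law obtained from $P^*$ by removing the weights on $u$ and $w$. The density $dP^*/dP^0$ has second moment at most $m_6m_3^{-2}(Es^d)^{-2}=d^{O(1)}$. By the Cauchy–Schwarz inequality, it suffices to prove G1 and G3 under $P^0$ outside an event whose probability decays faster than every power of $d$. Each estimate below holds in this sense, for any fixed tolerance in the $o(1)$ terms.

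First, the Gamma law gives $R=1+o(1)$. Next, $P^0(\max w_i>t)\le(d+1)(1-t)^d$, so all $w_i$ and $w_i'$ are at most $d^{-3/4}$. Writing $w'$ as normalized independent exponential variables, which have all moments, gives $|w'|^2=(2+o(1))/d$. Consequently,
$$s=1-o(1),\qquad|w|=o(1),\qquad|b|^2=2\pi+o(1),\qquad\max_i|b_i|=o(1).$$

For a fixed unit vector $\alpha\in\mathbb R^{d+1}$ and $0<\delta\le1$,
$$P^0\Big(\Big|\,\big|\textstyle\sum_i\alpha_iu_i\big|^2-1\Big|>\delta\Big)\le2e^{-\delta^2d/16}.\tag{4}$$
Indeed, put $U_k=\sum_{i\le k}\alpha_iu_i$. Then $|U_k|^2-\sum_{i\le k}\alpha_i^2$ is a martingale with increments $2\alpha_kU_{k-1}\cdot u_k$. Until it leaves $[-\delta,\delta]$, these increments are conditionally subgaussian with variance parameter $8\alpha_k^2/d$. The Azuma bound for the stopped martingale is (4).

Under $P^0$ the vectors $w$ and $b$ are independent of $u$. Apply (4) to the normalizations of $w$, $b$ and each $b-e_i$. We obtain, for all $i$,
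$$|x|=o(1),\qquad|z|^2=2\pi+o(1),\qquad|z-y_i|^2=2\pi+1+o(1).$$
Hence $z\cdot y_i=o(1)$ and $|x-y_i|=1+o(1)$. The distance from $z$ to the line through $x$ and $y_i$ is therefore $\sqrt{2\pi}+o(1)>2.4$. The circumball lies in $B(x,R+|x|)\subset B(x,\ell)$. ∎

### 4.2 Poisson Approximation

**Proposition 4.2.1.** *Let $W$ be the total number of good points. Then*
$$P(W=0)=\exp\Big(-\sum_jt_jp_j/q_j\Big)+o(1).$$

**Proof:** Let $\nu$ be the intensity measure of $\Pi$ on labeled points. Its spatial intensity is one. For $\xi=(x,j)$, let $G(\xi,\Pi)$ be the indicator that $\xi$ is good when added to $\Pi$. For a labeled point $\zeta$ located at $y$, put
$$\alpha(\xi)=EG(\xi,\Pi),\qquad k(\xi,\zeta)=E\big[G(\xi,\Pi+\zeta)\,I(y\text{ is a vertex of }S(x))\big].$$
The Mecke formula and Propositions 2.2.2 and 4.1.1 give
$$\mu:=EW=\int\alpha\,d\nu=\sum_jt_jp_j/q_j+o(1),\qquad\int k(\xi,\zeta)\,\nu(d\zeta)=(d+1)\alpha(\xi).\tag{5}$$

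*Step 1: the Chen–Stein bound.* Write $\xi\sim\xi'$ if the locations satisfy $|x-x'|\le2\ell$. We have $|P(W=0)-e^{-\mu}|\le\varepsilon_1+\varepsilon_2$, where
$$\varepsilon_1=\iint_{\xi\sim\xi'}\alpha(\xi)\alpha(\xi')\,d\nu\,d\nu,\qquad\varepsilon_2=\iint_{\xi\sim\xi'}E\big[G(\xi,\Pi+\xi')\,G(\xi',\Pi+\xi)\big]\,d\nu\,d\nu.$$

We include the standard argument. The equation $\mu\sigma(m+1)-m\sigma(m)=I(m=0)-e^{-\mu}$ has a solution $\sigma$ with increments bounded by one (Barbour, Holst and Janson, 1992, Lemma 1.1.1). Let $W_\xi$ count the good points farther than $2\ell$ from $x$. It is independent of $G(\xi,\Pi)$ and is unaffected by adding $\xi$. By the Mecke formula, $E[W\sigma(W)]$ is within $\varepsilon_2$ of $\int\alpha(\xi)E\sigma(W_\xi+1)\,\nu(d\xi)$. The quantity $\mu E\sigma(W+1)$ is within $\varepsilon_1$ of the same integral.

*Step 2: uniform bounds.* We claim that, for large $d$,
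$$\alpha(\xi)\le\beta\quad\text{and}\quad k(\xi,\zeta)\le\beta,\qquad\text{where }\beta=10d\,(\ell/2.4)^d.$$
Let $A=N(x)^{\lambda_j}$. This is a convex set containing $x$.

If $\alpha(\xi)>0$, then $|x|\ge2.4$ by G3. When $|A|\le\ell^d$, the set $A$ contains at most a fraction $(\ell/2.4)^d$ of the sphere about $x$ through the origin, since it contains the cone over that fraction. The law of $A$ is invariant under rotations about $x$. This proves the first bound.

For the second, use rotations about the line through $x$ and $y$. We may assume that $|x-y|\ge1/2$, and that the orbit of the origin is a $(d-2)$-sphere of radius at least $2.4$. Consider the rotation-invariant event that $y$ is a vertex of $S(x)$, $s\ge1/2$ and $|A|\le\ell^d$.

Suppose that, on this event, $A$ contains a fraction $\omega$ of the orbit. The projection of $A$ along the line then has Lebesgue $(d-1)$-volume at least $\omega\kappa_{d-1}2.4^{d-1}$. Moreover, $A$ is a homothetic copy of $S(x)$ with ratio $\lambda_js\ge1$. So it has a chord of length at least $1/2$ parallel to the line. Chord length is a concave function on the projection, which gives
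$$\kappa_d\ell^d\ge\frac1{2d}\,\omega\kappa_{d-1}2.4^{d-1}.$$
Since $\kappa_d\le2\kappa_{d-1}$, we get $\omega\le\beta$. Averaging over the orbit proves the claim.

Because $2\ell^2<2.4$, the quantity $\beta(2\ell)^d$ is exponentially small. In particular, $\varepsilon_1\le\mu\beta(2\ell)^d\to0$.

*Step 3: crowded pairs.* Let $\Lambda=B(x,\ell)\cap B(x',\ell)$. Call the pair $\xi,\xi'$ *crowded* if one of the following holds:

- $|x-x'|\le0.9\ell$;
- $|x-x'|\le\ell$ and $\Lambda$ contains a point of $\Pi$;
- $\Lambda$ contains two points of $\Pi$.

For $|x-x'|>0.9\ell$ we have $|\Lambda|\le(\ell^2-|x-x'|^2/4)^{d/2}\le(0.9\ell)^d<1$. Also $\int|\Lambda|\,dx'=\ell^{2d}$. The second and third events have probabilities at most $|\Lambda|$ and $|\Lambda|^2$. Therefore
$$\int P(\text{crowded})\,dx'\le(0.9\ell)^d(1+\ell^d+\ell^{2d})\le3(0.9\ell^3)^d.$$

Crowding is translation invariant. In $\varepsilon_2$, retain only condition G2 for $\xi$, and integrate first over simultaneous translations of $x$ and $x'$. This integration contributes a factor of at most $\ell^d$. Crowded pairs thus contribute at most $3(0.9\ell^4)^d$, which tends to zero since $0.9\ell^4<0.94$.

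*Step 4: the remaining pairs.* Suppose the pair is not crowded and has admissible cells $S,S'$ with circumballs $B,B'$. Common vertices lie in $\Lambda$, so there is at most one.

Apply the multivariate Mecke formula to the vertices of $S$ and $S'$ that belong to $\Pi$. The probability that neither ball contains a point of its non-target classes is at most
$$e^{-q_j|B|-q_{j'}|B'|+|B\cap B'|}\le e\cdot e^{-q_j|B|}\,e^{-q_{j'}|B'|}.$$
We discard the requirement that the vertices of one cell avoid the circumball of the other. The integrals over the unshared vertices then factor into the Mecke integrals for $\alpha$ and $k$.

If there is no common vertex, we distinguish whether $x'$ is a vertex of $S$ and whether $x$ is a vertex of $S'$. The probability of this case is at most
$$e\,\big(\alpha(\xi)+k(\xi,\xi')\big)\big(\alpha(\xi')+k(\xi',\xi)\big)\le2e\beta\,\big(\alpha(\xi)+k(\xi,\xi')\big).$$

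If there is one common vertex, then $|x-x'|>\ell$, because the pair is not crowded. So neither point is a vertex of the other's cell. The probability of this case is at most
$$e\int k(\xi,\zeta)\,k(\xi',\zeta)\,\nu(d\zeta)\le e\beta(d+1)\,\alpha(\xi).$$

By (5), the two cases contribute $O\big(d\mu\beta(2\ell)^d\big)\to0$ to $\varepsilon_2$. ∎

### 4.3 The Odds Law and the Limiting Risk

Define
$$\psi_j(p)=\frac{p_j/(1-p_j)}{\sum_kp_k/(1-p_k)}.$$

**Theorem 4.3.1.** *For each $j$,*
$$\lim_{d\to\infty}\ \sup_{r>1}\ \sup_p\ |\varphi_j(p)-\psi_j(p)|=0,$$
*where $p$ ranges over all probability vectors with $\max_kp_k<1$.*

**Proof:** It suffices to consider sequences $d\to\infty$, with arbitrary $r=r_d$, along which $p$ converges.

*Case 1: no $p_j$ tends to one.* A target point that is alone in its cell is a prototype. By Propositions 4.1.1 and 4.2.1, for fixed $t_j>0$,
$$P\big(aT_j^d>t_j\text{ for all }j\big)=\exp\Big(-\sum_jt_jp_j/q_j\Big)+o(1).$$
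So the variables $aT_j^d$ converge jointly to independent exponential variables whose rates are the limits of $p_j/q_j$. A zero rate corresponds to the value $\infty$. The minimum of the limits is almost surely unique, and it has index $j$ with probability $\lim\psi_j(p)$.

*Case 2: some $p_j$, say $p_0$, tends to one.* Then $\psi_0\to1$, and we must show that $\varphi_0\to1$. Rescale so that $\Pi_{-0}$ has intensity $1/2$, and thin $\Pi_0$ to a process $\Pi_0'$ of intensity $1/2$. Fix $t>0$ and put $\lambda=(t/a)^{1/d}$.

Apply Proposition 4.2.1 to the two classes $\Pi_0'$ and $\Pi_{-0}$, with parameters $t$ and $0$. With probability $1-e^{-t}+o(1)$ there is a good point $x\in\Pi_0'$. In particular, $0\in N(x)^\lambda$. By (2), for every $\lambda'>0$,
$$P\big(\min_{k\ne0}T_k\le\lambda'\big)\le(\lambda'/\lambda)^d\,t\,q_0/p_0.\tag{6}$$

Suppose first that $q_0\ge e^{-d}$. By (3), the expected number of good points of $\Pi_0'$ that share their cell with another point of $\Pi_0$ is at most $t\,d^{O(1)}v_d/q_0$. This tends to zero. So, up to a negligible event, $x$ is a prototype and $T_0\le\lambda$. The bound (6) with $\lambda'=\lambda$ tends to zero.

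Suppose now that $q_0<e^{-d}$. The point $x$ lies in some prototype region $N'$ of its cell $S$. By G1, the ratio of $N'$ satisfies $s'\ge1-d^{-3/4}$. Since $\lambda$ is of order $\sqrt d$, for large $d$ we have
$$(2\lambda-1)s'\ge\lambda-1+(d+1)(1-s').$$
By (1), $N(x)^\lambda\subset S^\lambda\subset(N')^{2\lambda}$, and so $T_0\le2\lambda$. The bound (6) with $\lambda'=2\lambda$ is at most $t(2/e)^d/p_0$, which tends to zero.

In both situations $\liminf\varphi_0\ge1-e^{-t}$. Now let $t\to\infty$. ∎

**Theorem 4.3.2.** *Let $J=2$ and $\eta=\eta_1(X)$. There is a sequence $\epsilon_d\to0$ such that, for every $r>1$ and every distribution on $\mathbb R^d$ satisfying (A), both cover classifiers obey*
$$\Big|\lim_{n\to\infty}L(g_n)-L_{\rm odds}\Big|\le\epsilon_d,\qquad L_{\rm odds}=E\,\frac{\eta(1-\eta)}{\eta^2+(1-\eta)^2}.$$
*Moreover, $L_{\rm odds}\le\frac{1+\sqrt2}{2}L^*$, and $L_{\rm odds}$ is at most the limiting risk of the 3-NN rule.*

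**Proof:** For two classes, $\psi_1=\eta^2/(\eta^2+(1-\eta)^2)$. The first claim follows from Theorems 3.2.1 and 4.3.1.

Put $m=\max\{\eta,1-\eta\}$. The integrand equals $(1-m)/(2m+1/m-2)$, which is at most $(1-m)/(2\sqrt2-2)$. Since $L^*=E(1-m)$, this gives the second claim.

With $h=\eta(1-\eta)$, the integrand is $h/(1-2h)$. The limiting 3-NN risk is $E[h(1+4h)]$ (Devroye, Györfi and Lugosi, 1996, Chapter 5). Finally, $1/(1-2h)\le1+4h$ for $0\le h\le1/4$. ∎

## 5 Summary and Discussion

On classes with a common convex support, PE-PCD cover classifiers have a limiting label distribution that depends only on the posterior, the dimension and the expansion parameter. In high dimensions it is proportional to the posterior odds, and the expansion parameter ceases to matter. Thus the large number of Delaunay cells does not by itself cause poor large-sample risk. With two classes, the factor $2$ in the Cover–Hart bound improves to $(1+\sqrt2)/2$, up to an additive error that vanishes with the dimension.

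The same mechanism works against a rare class. Its regions are both few and small, and its limiting recall is below that of the 1-NN rule. This does not contradict the simulations of Manukyan and Ceyhan (2017), which use finite samples and unequal supports. It shows that the robustness seen there is not a large-sample property of the rule on a common support. Theorem 3.4.1 shows how strong the effect of unequal supports can be, since large outer regions can decide the labels of nearly the whole overlap.

All our limits take $n\to\infty$ before $d\to\infty$. They give no guarantee at a fixed sample size, and the sample size needed for the odds law remains open. The corresponding limit for covers made entirely of balls is also open. There, domination removes a positive fraction of the points even in the local model, so the reduction to one point per cell is not available.

## 6 Appendix

### 6.1 Proof of Proposition 2.2.1

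The formula of Miles (1971) for simplices inscribed in the unit sphere (see Schneider and Weil, 2008, Theorem 8.2.3) is
$$m_k=\frac1{(d!)^k}\,\frac{\Gamma\big(\frac{d^2+d(k-1)+k}2\big)}{\Gamma\big(\frac{d^2+d(k-1)}2\big)}\left(\frac{\Gamma(\frac d2)}{\Gamma(\frac{d+k}2)}\right)^{d+1}\prod_{i=1}^d\frac{\Gamma(\frac{i+k}2)}{\Gamma(\frac i2)}.$$
Substitution gives the values of $v_2$ and $v_3$.

The regular simplex has the largest volume among inscribed simplices. Hence
$$\frac{m_3}{m_2}\le\max\Delta=\frac{(d+1)^{(d+1)/2}}{d!\,d^{d/2}}\le\frac{\sqrt{e(d+1)}}{d!},$$
which gives the stated bound on $v_d$. This bound is below $0.53$ at $d=3$. It decreases with $d$, because $(d+1)\kappa_{d+1}\ge2\kappa_d$. Thus $v_d<1$ for all $d\ge2$, and $a\le v_d$ since $s\le1$.

Using $\Gamma(x+k/2)/\Gamma(x)=x^{k/2}(1+O(1/x))$, the three Gamma factors in $m_k$ are
$$d^{O(1)},\qquad d^{O(1)}(2/d)^{kd/2},\qquad d^{O(1)}(d!/2^d)^{k/2}.$$
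This proves the estimate for $m_k$. Stirling's formula and $\kappa_d=d^{O(1)}(2\pi e/d)^{d/2}$ then give the estimate for $v_d$.

Finally, $s\ge1-\max_iw_i$, and $P(\max_iw_i>2\log d/d)\le(d+1)/d^2$. Hence $d^{-3}\le Es^d\le1$ for large $d$, uniformly in $r$. The estimate for $a$ follows. ∎

## References

Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 17:9–25.

Barbour, A. D., Holst, L., and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.

Belkin, M., Hsu, D., and Mitra, P. (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161.

Ceyhan, E. and Priebe, C. E. (2005). The use of domination number of a random proximity catch digraph for testing spatial patterns of segregation and association. *Statistics & Probability Letters*, 73:37–50.

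Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27.

Devijver, P. A. and Kittler, J. (1982). *Pattern Recognition: A Statistical Approach*. Prentice Hall.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Gusakova, A. and Thäle, C. (2019). The volume of simplices in high-dimensional Poisson–Delaunay tessellations. arXiv:1909.05589.

Manukyan, A. and Ceyhan, E. (2017). Classification using proximity catch digraphs (technical report). arXiv:1705.07600.

Manukyan, A. and Ceyhan, E. (2020). Classification using proximity catch digraphs. *Machine Learning*, 109.

Miles, R. E. (1971). Isotropic random simplices. *Advances in Applied Probability*, 3:353–382.

Otto, M. (2020). Poisson approximation of Poisson-driven point processes and extreme values in stochastic geometry. arXiv:2005.10116.

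Priebe, C. E., Marchette, D. J., DeVinney, J., and Socolinsky, D. (2003). Classification using class cover catch digraphs. *Journal of Classification*, 20:3–23.

Raynaud, H. (1970). Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. I. *Journal of Applied Probability*, 7:35–48.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.
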